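# The joint law of MAP estimators in convex generalized linear models with correlated Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number $p$ of covariates is proportional to the number $N$ of samples, replica theory predicts the distribution of a typical inferred regression coefficient. Coolen et al. also proposed a mean and a covariance matrix for the whole coefficient vector. We determine how far the corresponding $p$-dimensional law is correct. We assume Gaussian covariates with bounded spectrum, a strictly convex loss of bounded curvature, a strongly log-concave prior, and a non-degenerate solution of the order parameter equations. Then any $o(p)$ linear combinations of the standardized, bias-corrected coefficients that avoid two signal directions are jointly Gaussian in total variation. Neither the restriction on their number nor that on their direction can simply be dropped. Under one further condition, met by linear, logistic and probit regression, every event that is negligible under the replica law is negligible for the estimator. For $L2$ priors the replica law is then exact in total variation on all of $\mathbb R^p$, conditionally on five overlaps. The proofs rest on showing that, for regular strongly convex–concave problems, Gordon's comparison is an identity in law up to an exponentially small error.

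## 1. Introduction

In a generalized linear model (GLM), an outcome $s$ depends on covariates $z\in\mathbb R^p$ through one linear combination $\beta\cdot z$. If $p$ is comparable to the sample size $N$, the maximum a posteriori (MAP) estimator $\hat\beta$ overfits, and classical error bars fail. Coolen et al. [1] used the replica method to obtain order parameter equations for this regime, with $L2$ priors and correlated covariates. They derived the law of a pair $(\hat\beta_\mu,\beta^\star_\mu)$ of inferred and true coefficients, averaged over $\mu$. They also proposed formulae for the full mean vector and covariance matrix, which they could verify exactly only for unpenalized linear regression.

The macroscopic part of this picture is now rigorous in many settings. Gordon's inequality [2] and its convex refinement [3] give the order parameters, and Lipschitz functions of $\hat\beta/\sqrt p$, for convex problems with correlated Gaussian covariates [4, 5]. There are extensions to some non-convex losses [6] and to non-Gaussian data [7]. Statements of this kind are unaffected if $\hat\beta$ is moved by a distance $o(\sqrt p)$. They therefore do not describe a prescribed group of coefficients, or the largest error.

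Less is known at finer scales. Bellec and Zhang [8] proved asymptotic normality of debiased linear functionals in linear models. Bellec [9] obtained coordinatewise normal approximations in single-index models, with errors averaged over the coordinates. Without a penalty, rotation invariance reduces the law of $\hat\beta$ to that of two scalars [10], but a prior combined with correlated covariates destroys this symmetry. Gaussianity of the minimizer is taken as an assumption in [11], which also reports a subsequent Wasserstein central limit theorem [12]. To our knowledge, no result for penalized GLMs with correlated covariates covers a growing number of coefficients in total variation, or arbitrary events in $\mathbb R^p$.

We prove results of both kinds in Theorem 2, under assumptions (A)–(E) below. The prior need not be Gaussian, smooth or factorized.

Our main tool is Theorem 1. The covariances of Gordon's two processes agree to third order on the diagonal. We show that this makes every function of the saddle point solve an ultrahyperbolic equation, so that the two saddle points have the same law up to an exponentially small error. Three earlier ideas are related to this argument. Expected Euler characteristics of Gaussian fields depend only on the induced metric [13]. Solutions of the ultrahyperbolic equation obey Ásgeirsson's mean value theorem [14]. Panahi [15] gives a Gordon-type comparison in distribution for training dynamics.

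Section 2 introduces the model and the identity in law. Section 3 derives the joint distribution of the coefficients. Section 4 treats specific models and shows that our restrictions on linear combinations are needed. Technical arguments are in the appendices.

## 2. General theory of MAP regression

### 2.1. Definitions and notation

We observe $N$ independent samples $(z_i,s_i)$ and compute

$$(\hat\beta,\hat\theta)=\operatorname*{argmin}_{\beta,\theta}\ \sum_{i=1}^N\ell\Big(s_i,\frac{\beta\cdot z_i}{\sqrt p}+\theta\Big)+\Omega(\beta).$$

Here $\ell$ is minus the log-likelihood, $\Omega$ is minus the log-prior, and $\theta$ is an intercept. For a model without intercept, delete $\theta$ and its equation throughout. Primes on $\ell$ denote derivatives in its second argument. The constants $K\ge1$ and $\eta,\sigma>0$ are fixed, and $N\to\infty$.

**(A)** We have $\zeta=p/N\in[1/K,K]$ and $z_i\sim\mathcal N(0,A)$, with $A$ invertible and $\|A\|\le K$. The true vector obeys $\beta^\star\cdot A\beta^\star/p=\sigma^2$. The outcome $s_i$ depends on $z_i$ only through $y_i=\beta^\star\cdot z_i/(\sigma\sqrt p)$, by a fixed conditional law.

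**(B)** The loss is fixed, nonnegative and $C^2$ in its second argument. It satisfies $0<\ell''\le K$ and $\mathbb E\,\ell(s,0)^2<\infty$.

**(C)** The function $\Omega(\beta)-\eta|\beta|^2$ is proper, closed and convex.

The $L2$ prior of [1] is $\Omega=\eta|\beta|^2$. Model mismatch is allowed. We use the whitened variables

$$x=\frac{A^{1/2}\beta}{\sqrt p},\qquad e=\frac{A^{1/2}\beta^\star}{\sigma\sqrt p},\qquad \bar x=x-(e\cdot x)e,\qquad \rho(x)=\frac{\Omega(\beta)}N.$$

Thus $|e|=1$. The overlaps of [1] are $\hat w=e\cdot\hat x$ and $\hat v=(|\hat x|^2-\hat w^2)^{1/2}$. We write $P_V$ for orthogonal projection onto a subspace $V$, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Constants $C$ do not depend on $N$.

### 2.2. The replica symmetric prediction

Let $h\sim\mathcal N(0,I_p)$ and $g\sim\mathcal N(0,1)$ be independent of each other and of $(y,s)$. Given order parameters $(w,v,\tau,\gamma,d,r,\theta)$, define $x^\circ$ and $U$ by

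$$x^\circ(h)=(\partial\rho+\gamma)^{-1}\Big(de+\frac{rh}{\sqrt N}\Big),\qquad U=\ell'(s,\,wy+vg+\theta-\tau U).\tag{2.1}$$

The replica symmetric equations are

$$\begin{gathered}
w=\mathbb E\,e\cdot x^\circ,\qquad w^2+v^2=\mathbb E|x^\circ|^2,\qquad \tau r=\mathbb E\,h\cdot x^\circ/\sqrt N,\\
r^2=\mathbb EU^2,\qquad \gamma v=\mathbb E\,gU,\qquad \gamma w-d=\mathbb E\,yU,\qquad \mathbb EU=0.
\end{gathered}\tag{2.2}$$

**(D)** The order parameters solve (2.2) up to errors $O(N^{-1/2})$, with $v,\tau,\gamma,r\in[1/K,K]$ and $|w|,|d|,|\theta|\le K$.

Proposition 4 verifies (D) for $L2$ priors. The *replica law* is the law of $\beta^\circ=\sqrt p\,A^{-1/2}x^\circ(h)$. For the $L2$ prior, put $B=2\eta\zeta A^{-1}$ and $R=(B+\gamma)^{-1}$. Then

$$\beta^\circ\sim\mathcal N\Big(\frac d\sigma R\beta^\star,\ \zeta r^2RA^{-1}R\Big).\tag{2.3}$$

In the notation of [1], $\tau=\tilde u^2$, $\gamma=\zeta\tilde g$, $r^2=-\zeta\tilde f$ and $d=-\zeta\sigma\tilde d_0$. With these substitutions, (2.2) gives the equations of [1] before quadratic forms in $\beta^\star$ are replaced by spectral averages. The mean and covariance in (2.3) are those proposed there.

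Let $\hat\ell'_i$ be the derivative of the $i$th loss at the fit. Stationarity says that $\hat a=-N^{-1}\sum_i\hat\ell_i'A^{-1/2}z_i$ belongs to $\partial\rho(\hat x)$. Define the *effective field*

$$\hat h=\frac{\sqrt N}{r}\,(\hat a+\gamma\hat x-de).\tag{2.4}$$

Then $\hat x=x^\circ(\hat h)$ exactly. The question is therefore how close $\hat h$ is to a standard Gaussian vector.

### 2.3. Gordon's comparison as an identity in law

In this subsection $y\in\mathbb R^N$ is fixed. The functions $\rho$ on $\mathbb R^p$ and $\lambda$ on $\mathbb R^N$ are arbitrary proper, closed, $\kappa$-strongly convex functions. The numbers $\zeta,w,v,r$ obey the bounds above, and constants depend only on $\kappa$ and $K$.

For $c=(X,t,g,h)\in\mathbb R^{N\times p}\times\mathbb R\times\mathbb R^N\times\mathbb R^p$ and $q=(x,u)$, let

$$F_c(q)=\rho(x)-\lambda(u)+\frac{(e\cdot x)(y\cdot u)+u\cdot X\bar x+t|\bar x||u|+|\bar x|\,g\cdot u-|u|\,h\cdot\bar x}{\sqrt N}.\tag{2.5}$$

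A point $q$ with $\bar x,u\neq0$ is *critical* if subgradients $a\in\partial\rho(x)$ and $a'\in\partial\lambda(u)$ make the gradient of $F_c$ vanish. We call $(x,u,a,a')$ its *state*. The pair $(c,q)$ is *$\delta$-regular* if each of the numbers

$$|e\cdot x-w|,\quad \big||\bar x|-v\big|,\quad \big||u|-r\big|,\quad -\frac{g\cdot u}{\sqrt N},\quad -\frac{h\cdot\bar x}{\sqrt N},\quad \frac{|t|}{\sqrt N},\quad \frac{|g|+|h|}{\sqrt N}-3K\tag{2.6}$$

is less than $\delta$. Let $\mathcal G_\delta$ be the set of $c$ that have a $\delta$-regular critical point.

Lemma A.1 gives a $\delta_0>0$ such that $\mathcal G=\mathcal G_{\delta_0}$ is open and this critical point $q(c)$ is unique on it. For a function $\varphi$ of the state, let $\Phi(c)$ be its value at $q(c)$, and put $\Phi=0$ outside $\mathcal G$.

**Theorem 1.** *Let $X,g_0,g,h$ have independent standard Gaussian entries, with $g_0$ scalar. Suppose that $\mathbb P\{(0,0,g,h)\in\mathcal G_{\delta_0/8}\}\ge0.9$. For $N\ge C$, for $|t|,|t'|\le N^{1/4}$, and for every Borel $\varphi$ with $|\varphi|\le1$,*

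$$\big|\mathbb E\,\Phi(X,t+g_0,0,0)-\mathbb E\,\Phi(0,t,g,h)\big|\le e^{-N/C},\tag{2.7}$$

$$\big|\mathbb E\,\Phi(X,t,0,0)-\mathbb E\,\Phi(X,t',0,0)\big|\le C|t-t'|+e^{-N/C}.\tag{2.8}$$

*Each of these arguments of $\Phi$ lies in $\mathcal G$ with probability at least $1-e^{-N/C}$.*

The next lemma is the reason for (2.7). The rest of the proof is in Appendix A.

**Lemma 2.1.** *Let $\square=\Delta_X+\partial_t^2-\Delta_g-\Delta_h$. For smooth bounded $\varphi$, we have $\square\Phi=0$ on $\mathcal G$ in the sense of distributions.*

*Proof.* Write $F_c=F_0+\sum_jc_jf_j$. Let $\epsilon_j=1$ for the coordinates of $(X,t)$, and $\epsilon_j=-1$ for those of $(g,h)$. Then

$$\sum_j\epsilon_jf_j(q)f_j(q')=\frac1N\big(|\bar x||\bar x'|-\bar x\cdot\bar x'\big)\big(|u||u'|-u\cdot u'\big).$$

Each factor vanishes, together with its gradient, at $q=q'$. All derivatives of the product of order at most three therefore vanish there. In particular,

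$$\sum_j\epsilon_j\nabla f_j\otimes\nabla f_j=0,\qquad \sum_j\epsilon_j\nabla^2f_j\otimes\nabla f_j=0.\tag{2.9}$$

Suppose first that $\rho$ and $\lambda$ are smooth. By Lemma A.1(i), the Hessian $H$ of $F_c$ at $q(c)$ is invertible, so $q(c)$ is smooth. Differentiating $\nabla F_c(q(c))=0$ gives

$$\partial_jq=-H^{-1}\nabla f_j,\qquad \partial_j^2q=-H^{-1}\big(2\nabla^2f_j\,\partial_jq+\nabla^3F_c[\partial_jq,\partial_jq]\big).$$

By (2.9), $\sum_j\epsilon_j\,\partial_jq\otimes\partial_jq=0$ and $\sum_j\epsilon_j\,\partial_j^2q=0$. The state is a smooth function of $q$, so the chain rule gives $\square\Phi=0$.

In general, replace $\rho-\kappa|x|^2/2$ by its Moreau envelope with parameter $1/k$, mollified at scale $1/k^2$. Treat $\lambda$ in the same way. Each point of the graph of $\partial\rho$ or $\partial\lambda$ is a limit of points on the graphs of the new gradients. By Lemma A.1(ii, iii), every $c\in\mathcal G$ has a neighbourhood on which the smoothed problems have regular critical points for all large $k$. These converge pointwise to $q(\cdot)$, and the critical point equations show that the subgradients converge too. Bounded convergence preserves the distributional equation. ∎

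## 3. Joint distribution of the inferred association parameters

### 3.1. Main result

Two of our conclusions need a further condition, which is checked in Section 4.

**(E)** There is no nonzero $\alpha\in\mathbb R^4$ such that, for almost every $(y,s)$, the function $\xi\mapsto\ell'(s,\xi)\,[\alpha_1\ell'(s,\xi)+\alpha_2\xi+\alpha_3y+\alpha_4]$ is constant.

**Theorem 2.** *Assume (A)–(D), and let $h\sim\mathcal N(0,I_p)$.*

*(i) We have $\hat w-w=O_P(N^{-1/2})$ and $\hat v-v=O_P(N^{-1/2})$.*

*(ii) Let $V\subset\mathbb R^p$ be deterministic subspaces with $\dim V=o(p)$ and $|P_Ve|+|P_V\mathbb Ex^\circ|\to0$. Then the total variation distance between the laws of $P_V\hat h$ and $P_Vh$ tends to zero.*

*Assume in addition (E).*

*(iii) For all Borel sets $E_N\subset\mathbb R^p$, if $\mathbb P(h\in E_N)\to0$ then $\mathbb P(\hat h\in E_N)\to0$. In particular, the law of $\hat\beta$ is contiguous to the replica law.*

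*(iv) Let the prior be $L2$, and define the five overlaps*

$$T(\beta)=\big(\beta^\star\!\cdot A\beta,\ \ \beta^\star\!\cdot\beta,\ \ \beta\cdot A\beta,\ \ \beta\cdot\beta,\ \ \beta\cdot A^{-1}\beta\big).$$

*Draw $\beta'$ from the Gaussian law (2.3) conditioned on $T(\beta')=T(\hat\beta)$. Then the total variation distance between the laws of $\hat\beta$ and $\beta'$ on $\mathbb R^p$ tends to zero.*

For $A=I$, part (iv) follows from rotation invariance. For general $A$ there is no such symmetry.

### 3.2. Reduction to the auxiliary problem

Let $Z$ have rows $A^{-1/2}z_i$. We may write $Zx=(e\cdot x)y+X\bar x$, with $X$ standard Gaussian and independent of $\omega=(y_i,s_i)_{i\le N}$. Put

$$\mathcal L(\xi)=\inf_{\theta'}\frac1N\sum_i\ell(s_i,\sqrt N\xi_i+\theta'),$$

and let $\lambda$ be its convex conjugate. Then $\lambda$ is $1/K$-strongly convex, and $\rho$ is $2\eta/K^2$-strongly convex. The estimator minimizes $\mathcal L(Zx/\sqrt N)+\rho(x)$. Hence a critical point for $c=(X,0,0,0)$ has $x=\hat x$ and $a=\hat a$.

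We next locate the critical point for $c=(0,t,g,h)$, with $t$ fixed. The map $x^\circ$ is $C/\sqrt N$-Lipschitz. By the Gaussian Poincaré inequality and (D),

$$\big(e\cdot x^\circ,\ |\bar x^\circ|,\ h\cdot\bar x^\circ/\sqrt N\big)=(w,v,\tau r)+O_P(N^{-1/2}).$$

The variable $U$ has derivatives $\partial_\theta U=\ell''/(1+\tau\ell'')\in(0,K]$ and $\partial_\tau U=-U\partial_\theta U$. Its fourth moment is bounded, because $\ell'^2\le2K\ell$. Also $\mathbb E\,\partial_\theta U=\mathbb E\,gU/v=\gamma+o(1)$.

Monotonicity and Chebyshev's inequality now give an intercept $\theta+O_P(N^{-1/2})$ at which the $N$ copies $U_i$ sum to zero. On this event the infimum in $\mathcal L(\xi)$ is attained for every $\xi$, since the limits of its $\theta'$-derivative at $\pm\infty$ do not depend on $\xi$. With this intercept, $u^\circ=(U_i)_i/\sqrt N$ satisfies

$$\big(|u^\circ|,\ g\cdot u^\circ/\sqrt N,\ y\cdot u^\circ/\sqrt N\big)=(r,\gamma v,\gamma w-d)+O_P(N^{-1/2}).$$

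By construction,

$$de+\frac{rh}{\sqrt N}-\gamma x^\circ\in\partial\rho(x^\circ),\qquad \frac{wy+vg}{\sqrt N}-\tau u^\circ\in\partial\lambda(u^\circ).$$

With these subgradients, the gradient of (2.5) at $(x^\circ,u^\circ)$ has norm $O_P(N^{-1/2})$. Lemma A.1(ii) shows that $(0,t,g,h)\in\mathcal G_\delta$ with probability tending to one, for every $\delta>0$, and that

$$|q(0,t,g,h)-(x^\circ,u^\circ)|=O_P(N^{-1/2}).\tag{3.1}$$

**Lemma 3.1 (transfer).** *Let $\varphi_N$ be Borel functions of the state with $|\varphi_N|\le1$. If $\mathbb E\,\Phi_N(0,t,g,h)\to0$ for every $t\in\mathbb R$, then the expectation of $\varphi_N$ at the MAP estimator tends to zero.*

*Proof.* With probability tending to one, the hypothesis of Theorem 1 holds conditionally on $\omega$. Let $f_N(t)=\mathbb E\,\Phi_N(X,t,0,0)$. By (2.8), every subsequence of $f_N$ has a further subsequence converging locally uniformly to a bounded Lipschitz function $f$. By (2.7), $\mathbb Ef(t+g_0)=0$ for all $t$. The two-sided Laplace transform of $f(t)e^{-t^2/2}$ therefore vanishes, so $f=0$. Hence $f_N(0)\to0$. ∎

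It thus suffices to prove each part of Theorem 2 for the auxiliary critical point, at each fixed $t$.

### 3.3. Evaluation of the distribution

*Proof of (i).* Apply Lemma 3.1 and (3.1) to the indicator of $|e\cdot x-w|+||\bar x|-v|>L_N/\sqrt N$, where $L_N\to\infty$ is arbitrary. ∎

For the other parts we write the auxiliary equations in the form (2.1). Given $\pi\in\mathbb R^4$, put

$$(\gamma_\pi,d_\pi,r_\pi,\theta_\pi)=(\gamma,d,r,\theta)+\frac{\pi}{\sqrt N},\qquad x_\pi=(\partial\rho+\gamma_\pi)^{-1}\Big(d_\pi e+\frac{r_\pi h}{\sqrt N}\Big),$$

$$w_\pi=e\cdot x_\pi,\qquad v_\pi=|\bar x_\pi|,\qquad \tau_\pi=\frac{h\cdot\bar x_\pi-tv_\pi}{\sqrt N\,r_\pi}.$$

Define $U_i$ by (2.1) with parameters $(w_\pi,v_\pi,\tau_\pi,\theta_\pi)$, and let $\psi_i=(U_i^2,\,g_iU_i,\,y_iU_i,\,U_i)$. Differentiating (2.5) shows that the critical point equations are equivalent to $x=x_\pi$, $u=(U_i)_i/\sqrt N$ and

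$$\Psi:=\frac1{\sqrt N}\sum_i\psi_i-\Big(\sqrt Nr_\pi^2,\ \ \sqrt N\gamma_\pi v_\pi-tr_\pi,\ \ \sqrt N(\gamma_\pi w_\pi-d_\pi)-r_\pi\,h\cdot e,\ \ 0\Big)=0.\tag{3.2}$$

Let $\hat\pi$ be the solution belonging to $q(0,t,g,h)$. The first three equations express $\hat\pi_1,\hat\pi_2,\hat\pi_3$ explicitly in terms of $q$. These components are tight by (3.1). By Lemma A.1(iii), they are $C$-Lipschitz functions of $h$ on $\mathcal G$ when $|y|\le2\sqrt N$. The monotonicity argument for the intercept in Section 3.2 shows that $\hat\pi_4$ is tight as well.

The effective field (2.4) of the auxiliary state is $h+S_{\hat\pi}(h)$, where

$$S_\pi(h)=\frac1r\Big(-\pi_1x_\pi+\pi_2e+\pi_3\frac h{\sqrt N}\Big).\tag{3.3}$$

We control this shift with a finite-dimensional form of Ramer's change of variables [17].

**Lemma 3.2.** *Let $h$ be standard Gaussian, and let $S$ be a $\frac12$-Lipschitz map from its space to itself. The relative entropy of the law of $h+S(h)$ with respect to that of $h$ is at most $\frac12\mathbb E|S|^2+\mathbb E\|\nabla S\|_{\rm HS}^2$.*

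*Proof.* The map $h\mapsto h+S(h)$ is a bi-Lipschitz bijection, so the relative entropy equals $\mathbb E[h\cdot S+\frac12|S|^2-\log\det(I+\nabla S)]$. Use $\mathbb E\,h\cdot S=\mathbb E\operatorname{tr}\nabla S$. The power series of the logarithm gives $|\operatorname{tr}M-\log\det(I+M)|\le\|M\|_{\rm HS}^2$ for $\|M\|\le\frac12$. ∎

*Proof of (ii).* Let $k=\dim V\ge1$ and $\epsilon_N=\sqrt{k/N}+|P_Ve|+|P_V\mathbb Ex^\circ|$. The Poincaré inequality gives $\mathbb E|P_V(x^\circ-\mathbb Ex^\circ)|^2\le Ck/N$. Together with (3.1), this shows that the three vectors

$$m_1=-P_Vx_{\hat\pi},\qquad m_2=P_Ve,\qquad m_3=P_Vh/\sqrt N$$

have norm $O_P(\epsilon_N)$.

Condition on $\omega$, $g$ and $h-P_Vh$, with $|y|\le2\sqrt N$. Consider the set of values of $P_Vh$ for which $c\in\mathcal G$, $|\hat\pi_j|\le L$ and $|m_j|\le L\epsilon_N$ for $j\le3$. On this set $\hat\pi_j$ is $C$-Lipschitz and $m_j$ is $C/\sqrt N$-Lipschitz. Kirszbraun's theorem, followed by projection onto a ball, extends these maps to $V$ with the same bounds.

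The extended shift $r^{-1}\sum_{j\le3}\hat\pi_jm_j$ has norm at most $CL^2\epsilon_N$. Its Jacobian is $r^{-1}\sum_j(m_j\otimes\nabla\hat\pi_j+\hat\pi_j\nabla m_j)$, of Hilbert–Schmidt norm at most $CL\epsilon_N$. By Lemma 3.2 and Pinsker's inequality, the total variation distance between $P_V(h+S_{\hat\pi})$ and $P_Vh$ is at most $CL^2\epsilon_N$ plus the probability of the excluded event. Let $N\to\infty$ and then $L\to\infty$.

Finally, apply Lemma 3.1 to $\varphi_N=\mathbf 1\{P_V\hat h\in E_N\}-\mathbb P(P_Vh\in E_N)$, with arbitrary Borel sets $E_N$. ∎

For (iii) and (iv) we need the conditional density of $\hat\pi$. The next lemma is proved in Appendix B. Passing to subsequences, we may assume that the order parameters converge.

**Lemma 3.3.** *Assume (A)–(E), and fix $t$ and $\epsilon>0$. There exist $L$, a random element $\mathcal R$ independent of $h$, and weights $0\le W_N(\pi,h,\mathcal R)\le C$ such that, for large $N$ and all Borel $|\varphi|\le1$,*

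$$\Big|\mathbb E\,\varphi(h+S_{\hat\pi}(h))-\int_{|\pi|<L}\mathbb E\big[\varphi(h+S_\pi(h))\,W_N\big]\,d\pi\Big|\le\epsilon.\tag{3.4}$$

*For the $L2$ prior, $W_N$ can be chosen to depend on $h$ only through the five overlaps of $x_\pi$.*

*Proof of (iii).* For deterministic $|\pi|<L$, the map $S_\pi$ is $C/\sqrt N$-Lipschitz and $\mathbb E|S_\pi|^2\le C$. By Lemma 3.2, the relative entropy of $h+S_\pi(h)$ is bounded. The entropy inequality gives

$$\mathbb P(h+S_\pi(h)\in E_N)\le\frac{C+\log2}{-\log\mathbb P(h\in E_N)}\to0,$$

uniformly in $\pi$. Apply (3.4) with $\varphi=\mathbf 1_{E_N}$, let $\epsilon\to0$, and use Lemma 3.1. The statement about $\hat\beta$ follows from $\hat x=x^\circ(\hat h)$. ∎

*Proof of (iv).* Up to constant factors, $T=(e\cdot x,\ e\cdot Bx,\ |x|^2,\ x\cdot Bx,\ |Bx|^2)$. For deterministic $\pi$, the density of $x_\pi$ is proportional to

$$\exp\Big(-\frac N{2r_\pi^2}\,\big|(B+\gamma_\pi)x-d_\pi e\big|^2\Big).$$

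This is a function of $T$. The conditional law of $x_\pi$ given $T$ is therefore the same for every $\pi$.

For Borel sets $E_N$, let $\varphi_N(x)=\mathbf 1_{E_N}(x)-\mathbb P(x^\circ\in E_N\mid T(x^\circ)=T(x))$. Then $\mathbb E[\varphi_N(x_\pi)\mid T(x_\pi),\mathcal R]=0$. Since $x_\pi=x^\circ(h+S_\pi(h))$, the integral in (3.4) vanishes for the test function $\varphi_N\circ x^\circ$. Lemma 3.1 gives $\mathbb E\,\varphi_N(\hat x)\to0$. As the sets $E_N$ are arbitrary, this is the claim. ∎

### 3.4. The estimator corrected for overfitting

If $d\neq0$, define

$$\tilde\beta=\frac{\sigma\sqrt p}{d}A^{-1/2}(\hat a+\gamma\hat x),\qquad \Sigma=\frac{\zeta\sigma^2r^2}{d^2}A^{-1}.$$

For the $L2$ prior, $\tilde\beta=(\sigma/d)R^{-1}\hat\beta$ is the debiased estimator of [1].

**Corollary 3.** *Assume (A)–(D) and $d\ne0$. Let $J$ be any deterministic set of $o(p)$ coordinates.*

*(a) If $|\beta^\star_J|+|(\mathbb E\beta^\circ)_J|=o(\sqrt p)$, then the law of $\tilde\beta_J$ is within $o(1)$ of $\mathcal N(\beta^\star_J,\Sigma_{JJ})$ in total variation.*

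*(b) Suppose that the prior is $L2$, that $\|A^{-1}\|\le K$, and that $|(R\beta^\star)_J|+|(R^2\beta^\star)_J|=o(\sqrt p)$. Then the law of $\hat\beta_J$ is within $o(1)$ of the corresponding marginal of (2.3) in total variation.*

*(c) If (E) holds, then with probability tending to one $|\tilde\beta_\mu-\beta_\mu^\star|\le\sqrt{2\Sigma_{\mu\mu}\log p}$ for all $\mu\le p$ simultaneously.*

*Proof.* By (2.4), $\tilde\beta=\beta^\star+(\sigma r\sqrt\zeta/d)A^{-1/2}\hat h$. For (a), apply Theorem 2(ii) with $V=A^{-1/2}\mathbb R^J$, using $|P_Vx|\le\sqrt K\,|(A^{-1/2}x)_J|$. For (b), take $V=RA^{-1/2}\mathbb R^J$, for which $|P_Vx|\le C|(RA^{-1/2}x)_J|$. For (c), a union bound shows that the exceptional event has Gaussian probability $O((\log p)^{-1/2})$, so Theorem 2(iii) applies. ∎

## 4. Applications to particular regression models

### 4.1. Linear, logistic and probit regression

**Proposition 4.** *Assume (A), (B), the $L2$ prior and $p^{-1}\operatorname{tr}A\ge1/K$. Suppose that $\mathbb E\,\ell(s,\theta)\to\infty$ as $|\theta|\to\infty$, and that $\mathbb P(\ell'(s,wy+\theta)\ne0)>0$ for all $w,\theta$. Then (2.2) has an exact solution satisfying (D), with a larger constant $K$.*

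The proof is in Appendix C. These conditions on the loss, and (B), hold for correctly specified logistic regression, probit regression, and linear regression with known positive noise variance. It remains to check (E).

In linear regression $\ell'$ is proportional to $\xi-s$. The product in (E) is then constant only if the bracket vanishes identically. Since $s$ is not an affine function of $y$, this forces $\alpha=0$.

In logistic and probit regression, $\ell'$ never vanishes and decays at least exponentially at one end of the real line. The constant must therefore be zero, and again the bracket vanishes. Since $\ell'$ is not affine, $\alpha=0$.

For these three models with an $L2$ prior, all of Theorem 2 thus holds under (A) and $p^{-1}\operatorname{tr}A\ge1/K$ alone.

### 4.2. Limits of the Gaussian prediction in linear regression

**Proposition 5.** *Consider linear regression with unit noise variance, no intercept, $A=I$ and an $L2$ prior. Use the order parameters of Proposition 4. Let either $V=\mathbb Re$, or $V\perp e$ with $\dim V/N\to\nu>0$. If $\eta$ is a sufficiently large constant, the conclusion of Theorem 2(ii) fails.*

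In the second case $P_Ve=P_V\mathbb Ex^\circ=0$, so the range $\dim V=o(p)$ is optimal. The first case shows that (2.3) can misdescribe the fluctuations along $\beta^\star$.

*Proof.* Here $B=2\eta\zeta$ is a scalar, and $s=\sigma Ze+n$ with standard Gaussian noise $n$. Put $k_\infty=Z^{\mathsf T}s/\sqrt N$ and

$$k_B=\sqrt NB\hat x=\Big(I+\frac{Z^{\mathsf T}Z}{NB}\Big)^{-1}k_\infty=\frac B{B+\gamma}\big(\sqrt N\,de+r\hat h\big).$$

Let $Q(k)=e\cdot k$ in the first case, and $Q(k)=|P_Vk|^2/\sqrt N$ in the second.

The convex set $\|Z\|+|n|\le C\sqrt N$ has probability tending to one. On it, $k_\infty$ is a $C$-Lipschitz function of $(Z,n)$ of norm at most $C\sqrt N$. The same holds for $B(k_B-k_\infty)$ when $B\ge1$. Hence $Q(k_B)-Q(k_\infty)$ is $C/B$-Lipschitz there. By extension and the Poincaré inequality, it agrees on this set with a variable of standard deviation at most $C/B$.

In the first case $Q(k_\infty)=y\cdot s/\sqrt N$. In the second, it has the law of $N^{-3/2}|s|^2\chi^2_{\dim V}$ with independent factors. After centring, these are asymptotically normal with variances $1+2\sigma^2$ and $2\nu(1+\nu)(1+\sigma^2)^2$ respectively.

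Suppose that the conclusion of Theorem 2(ii) held. Along a subsequence, the centred $Q(k_B)$ would be asymptotically normal with variance $r_B^2$ or $2\nu r_B^4$, where $r_B=\lim Br/(B+\gamma)$. The bounds in Appendix C give $(w,v,\tau)\to0$ as $B\to\infty$, so $r_B^2\to1+\sigma^2$. The limiting standard deviations of $Q(k_B)$ and $Q(k_\infty)$ would then differ by an amount bounded away from zero. For large $B$ this contradicts the bound $C/B$. ∎

## 5. Discussion

The replica calculation of [1] concerns a typical coefficient. Under our assumptions its outcome also describes any $o(p)$ corrected coefficients that carry a vanishing share of the signal. Under (E), every property that holds with high probability for the replica law holds for the estimator. For $L2$ priors, the remaining discrepancy lies entirely in the law of five overlaps.

We have not computed that five-dimensional law. Parts (ii)–(iv) of Theorem 2 come without rates, and they concern distributions rather than moments. The proofs use Gaussian covariates, $\eta>0$ and bounded curvature, so they do not cover the pure lasso, Poisson regression or Cox regression. For priors other than $L2$, condition (D) has to be checked separately.

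## References

[1] A. C. C. Coolen, M. Sheikh, A. Mozeika, F. Aguirre-Lopez and F. Antenucci, Replica analysis of overfitting in generalized linear regression models, arXiv:2004.06329.

[2] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Math.* 1317 (1988).

[3] C. Thrampoulidis, S. Oymak and B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, *COLT* (2015).

[4] B. Loureiro et al., Learning curves of generic features maps for realistic datasets with a teacher-student model, *NeurIPS* (2021).

[5] M. Celentano, A. Montanari and Y. Wei, The Lasso with general Gaussian designs with applications to hypothesis testing, *Ann. Statist.* 51 (2023).

[6] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala, Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula, arXiv:2502.20003.

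[7] A. Montanari and B. Saeed, Universality of empirical risk minimization, arXiv:2202.08832.

[8] P. C. Bellec and C.-H. Zhang, Debiasing convex regularized estimators and interval estimation in linear models, *Ann. Statist.* 51 (2023).

[9] P. C. Bellec, Observable adjustments in single-index models for regularized M-estimators, arXiv:2204.06990.

[10] Q. Zhao, P. Sur and E. J. Candès, The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance, *Bernoulli* 28 (2022).

[11] C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao, Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization, arXiv:2604.03146.

[12] C. Louart, A central limit theorem for regularized M-estimators, preprint (2026).

[13] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer (2007).

[14] L. Ásgeirsson, *Math. Ann.* 113 (1937), 321–346.

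[15] A. Panahi, A Gaussian comparison theorem for training dynamics in machine learning, preprint (2026).

[16] P. C. Bellec and C.-H. Zhang, Second-order Stein: SURE for SURE and other applications in high-dimensional inference, *Ann. Statist.* 49 (2021).

[17] R. Ramer, On nonlinear transformations of Gaussian measures, *J. Funct. Anal.* 15 (1974).

## Appendix A. Derivation of the identity in law

### A.1. Regular critical points

Let $\mathcal M_c=(\partial_xF_c,-\partial_uF_c)$. This is a set-valued map whose zeros are the critical points.

**Lemma A.1.** *There are $\delta_0,C>0$ with the following properties.*

*(i) Let $(c,q)$ and $(c,q')$ be $2\delta_0$-regular, and let $m\in\mathcal M_c(q)$, $m'\in\mathcal M_c(q')$. Then $(m-m')\cdot(q-q')\ge\frac\kappa2|q-q'|^2$.*

*(ii) Let $(c,q_0)$ be $\delta$-regular and $m_0\in\mathcal M_c(q_0)$, with $\delta'=\delta+C|m_0|\le\delta_0$. Then $c\in\mathcal G_{\delta'}$ and $|q(c)-q_0|\le2|m_0|/\kappa$.*

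*(iii) If $c\in\mathcal G_\delta$ and $\delta'=\delta+C|c-c'|/\sqrt N\le\delta_0$, then $c'\in\mathcal G_{\delta'}$. The map $q(\cdot)$ is $C/\sqrt N$-Lipschitz on $\mathcal G$.*

*Proof.* (i) Put $n_x=\bar x/|\bar x|$ and $n_u=u/|u|$. The functions $\rho$ and $\lambda$ contribute at least $\kappa|q-q'|^2$, and the bilinear terms contribute zero. The terms containing $g$ and $h$ contribute exactly

$$\frac{|n_x-n_x'|^2\,\big(|\bar x'|\,g\cdot u+|\bar x|\,g\cdot u'\big)+|n_u-n_u'|^2\,\big(|u'|\,h\cdot\bar x+|u|\,h\cdot\bar x'\big)}{2\sqrt N}.$$

For small $\delta_0$, regularity bounds $|\bar x|$ and $|u|$ above and below. So $n_x$ and $n_u$ are Lipschitz between regular points, and this expression is at least $-C\delta_0|q-q'|^2$. The term containing $t$ obeys the same bound. Choose $\delta_0$ small.

(ii) The quantities (2.6) are $C_1$-Lipschitz in $q$. Thus $(c,q)$ is $2\delta_0$-regular on the closed ball $\mathcal B$ of radius $\delta_0/C_1$ about $q_0$. On this ball, $\mathcal M_c$ is the subdifferential of $\rho(x)+\lambda(u)$ plus a continuous map $\mathcal M^0$.

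Let $\operatorname{prox}$ be the proximal map of $\rho(x)+\lambda(u)$ restricted to $\mathcal B$. Brouwer's theorem, applied to $q\mapsto\operatorname{prox}(q-\mathcal M^0q)$, gives $q\in\mathcal B$ and $m\in\mathcal M_c(q)$ with $-m$ in the normal cone of $\mathcal B$. Then $m\cdot(q-q_0)\le0$, and (i) gives $|q-q_0|\le2|m_0|/\kappa$. For $C$ large, this point is interior and $\delta'$-regular. Hence $m=0$.

(iii) At a regular point, replacing $c$ by $c'$ changes both $\mathcal M_c$ and (2.6) by at most $C|c-c'|/\sqrt N$. The first claim follows from (ii). The Lipschitz bound follows from (i) if $|c-c'|\le\delta_0\sqrt N/C$, and from boundedness of $q(\cdot)$ otherwise. ∎

We also use the second-order Stein inequality [16]. For a standard Gaussian vector $G$ and a Lipschitz vector field $Y$, it states that

$$\mathbb E\big(G\cdot Y(G)-\operatorname{div}Y(G)\big)^2\le\mathbb E|Y|^2+\mathbb E\|\nabla Y\|_{\rm HS}^2.\tag{A.1}$$

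### A.2. Interpolation: proof of (2.7)

Total variation can be tested on smooth compactly supported functions, so we take $\varphi$ of this kind. Put $\delta=\delta_0/4$ and

$$c_b=\big(\sqrt b\,X,\ t+\sqrt b\,g_0,\ \sqrt{1-b}\,g,\ \sqrt{1-b}\,h\big),\qquad 0\le b\le1.$$

Call $b$ *good* if $\mathbb P(c_b\in\mathcal G_{2\delta})\ge\frac12$. For good $b$, Gaussian concentration and Lemma A.1(iii) give

$$\mathbb P(c_b\notin\mathcal G_{5\delta/2})\le e^{-N/C}.\tag{A.2}$$

The hypothesis and Lemma A.1(iii) give $\mathbb P(c_0\in\mathcal G_\delta)\ge0.9$.

*Step 1: the law is nearly constant while $b$ is good.* Convolve the indicator of the $1$-neighbourhood of $\mathcal G_{3\delta}$ with a product mollifier supported in the unit ball. This gives a smooth $\chi$ that equals one on $\mathcal G_{3\delta}$ and is supported in $\mathcal G$. Its first two derivatives are bounded by $N^C$.

For $0<b<1$, the density $p_b$ of $c_b$ satisfies $\partial_bp_b=\frac12\square p_b$. Lemma 2.1 and the Gaussian decay of $p_b$ give $\int\Phi\,\square(\chi p_b)=0$. Therefore

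$$\frac d{db}\int\Phi\chi p_b=-\int\Phi\Big(\sum_j\epsilon_j\,\partial_j\chi\,\partial_jp_b+\tfrac12p_b\,\square\chi\Big).$$

The integrand vanishes on $\mathcal G_{3\delta}$ and contains no derivative of $\varphi$. For good $b$, Cauchy–Schwarz and (A.2) bound the right side by $N^C(b^{-1/2}+(1-b)^{-1/2})e^{-N/C}$. Integrating, we find that

$$|\mathbb E\,\Phi(c_b)-\mathbb E\,\Phi(c_0)|\le e^{-N/C}\quad\text{if all of }[0,b]\text{ is good}.\tag{A.3}$$

*Step 2: every $b$ is good.* Suppose that $[0,b]$ is good, with $0<b<1$. We claim that $\mathbb P(c_b\in\mathcal G_\delta)\ge\frac34$.

By (A.3), the first three quantities in (2.6) are below $\delta$ with probability at least $0.9-o(1)$. The last two are below $\delta$ with probability $1-o(1)$.

For the fourth, let $c\in\mathcal G$, and let $c'$ differ from $c$ by a small vector $k\perp u(c)$ in its $g$-component. Then $(0,-|\bar x|k/\sqrt N)\in\mathcal M_{c'}(q(c))$. Lemma A.1(i) gives $k\cdot(u(c')-u(c))\ge0$. The remaining direction is controlled by the Lipschitz bound, so $\operatorname{div}_gu\ge-C/\sqrt N$ almost everywhere on $\mathcal G$.

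Extend $u(\cdot)$ to a bounded $C/\sqrt N$-Lipschitz map on the whole space, and apply (A.1) in the variable $g$. The right side is bounded by a constant. Chebyshev's inequality and (A.2) then give $\sqrt{1-b}\,g\cdot u(c_b)>-\delta\sqrt N$ with probability $1-O(1/N)$. The fifth quantity is treated in the same way, by perturbing $h$ orthogonally to $\bar x$. This proves the claim.

For fixed $N$, the map $b\mapsto c_b$ is uniformly continuous in probability. By Lemma A.1(iii), there is a distance, independent of $b$, within which all points are good whenever $\mathbb P(c_b\in\mathcal G_\delta)\ge\frac34$. Starting from $b=0$, we cover $[0,1]$ in finitely many steps. Now (A.3) at $b=1$ is (2.7).

### A.3. Dependence on $t$: proof of (2.8)

By (A.2) at $b=1$, Lemma A.1(iii) and the Gaussian tail of $g_0$, we have $(X,t,0,0)\in\mathcal G_{3\delta}$ with probability at least $1-e^{-N/C}$.

Set $g=h=0$, and let $Y=n_un_x^{\mathsf T}$, evaluated at $q(c)$. For small $\epsilon$, replacing $(X,t)$ by $(X-\epsilon Y,t+\epsilon)$ leaves the critical point equations, and hence the state, unchanged. Since $\Phi$ is locally Lipschitz on $\mathcal G$, it follows that $\partial_t\Phi=Y\cdot\nabla_X\Phi$ almost everywhere there. Gaussian integration by parts gives, for almost every $t$,

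$$\frac d{dt}\mathbb E[\chi\Phi]=\mathbb E\Big[\Phi\,\big(\partial_t\chi+X\cdot\chi Y-\operatorname{div}_X(\chi Y)\big)\Big].$$

The field $Y$ has norm one and is $C/\sqrt N$-Lipschitz. It is a function of $q\in\mathbb R^{p+N}$, so its Jacobian has rank at most $p+N$. Hence $\|\nabla Y\|_{\rm HS}\le C$. The derivatives of $\chi$ are nonzero only with exponentially small probability. By (A.1), the derivative above is bounded by $C$. Integration over $t$ gives (2.8) and completes the proof of Theorem 1. ∎

## Appendix B. Density of the fluctuating order parameters

We prove Lemma 3.3 by exchanging four Gaussian coordinates of $g$ for the four components of $\hat\pi$.

*Choice of coordinates.* For a single sample, let $\dot\psi=\partial_g(U^2,gU,yU,U)$, evaluated at the limiting order parameters. Its components are linearly independent in $L^2$. Otherwise some nontrivial expression $U(\alpha_1U+\alpha_2g+\alpha_3y+\alpha_4)$ would be constant in $g$ for almost every $(y,s)$. Substituting $U=\ell'(s,\xi)$ and $vg=\xi+\tau U-wy-\theta$ would then contradict (E).

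Write $g=\sqrt{1-\nu^2}\,g'+\nu g''$, with $g'$ and $g''$ independent and standard Gaussian. Let $k(y,s,g')$ be a bounded truncation of $\dot\psi(y,s,g')$. For small fixed $\nu>0$ and a high truncation level, $J_0=\mathbb E[\dot\psi\,k^{\mathsf T}]$ is close to $\mathbb E[\dot\psi\dot\psi^{\mathsf T}]$. It is therefore invertible, and so is $\mathbb E[kk^{\mathsf T}]$.

Let $M$ be the $N\times4$ matrix with rows $k(y_i,s_i,g_i')/\sqrt N$. Decompose $g''=g''_\perp+Mb$, with $M^{\mathsf T}g''_\perp=0$, and put $\mathcal R=(\omega,g',g''_\perp)$. Given $(\mathcal R,h)$, the vector $b\in\mathbb R^4$ has the density $p_{\mathcal R}$ of $\mathcal N(0,(M^{\mathsf T}M)^{-1})$. Since $M^{\mathsf T}M\to\mathbb E[kk^{\mathsf T}]$, this density is at most $C$ with probability tending to one. Both $b$ and $\hat\pi$ are tight. Choose $L$ such that $|b|,|\hat\pi|<L$ with probability at least $1-\epsilon/2$ for large $N$.

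*Change of variables.* Fix $(\mathcal R,h)$, and regard $\Psi$ in (3.2) as a function of $(b,\pi)$ on $|b|,|\pi|<L$. On this set each $g_i$ varies by $O(N^{-1/2})$. The parameters $(w_\pi,v_\pi,\tau_\pi,\theta_\pi)$ are within $O_P(N^{-1/2})$ of $(w,v,\tau,\theta)$, and with probability tending to one they are $C/\sqrt N$-Lipschitz in $\pi$.

The derivatives of $\psi_i$ in $g_i$ and in these parameters are continuous. They are dominated by $C(1+\ell'(s_i,0)^2+y_i^2+g_i^2)$. The law of large numbers therefore gives

$$\partial_b\Psi=\nu J_0+o_P(1)\quad\text{uniformly},$$

and shows that $\Psi$ is $C$-Lipschitz in $\pi$ with probability tending to one.

On this event, any two zeros of $\Psi$ satisfy $|b-b'|\le C|\pi-\pi'|$. The zero set is thus the graph of a Lipschitz map $b(\pi)$, defined on an open set $\mathcal D$. Every zero gives a regular critical point. That point is unique for each $b$ and determines $\pi$, so $b(\cdot)$ is injective and $\hat\pi=\pi$ when $b=b(\pi)$.

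By the area formula, the conditional density of $\hat\pi$ on the event $|b|,|\hat\pi|<L$ is

$$W_N=\mathbf 1_{\mathcal D}(\pi)\;p_{\mathcal R}(b(\pi))\;|\det\partial_\pi b(\pi)|\le C.\tag{B.1}$$

Setting $W_N=0$ for the exceptional $(\mathcal R,h)$ proves (3.4).

*The $L2$ prior.* Here $r_\pi h/\sqrt N=(B+\gamma_\pi)x_\pi-d_\pi e$. Thus $w_\pi$, $v_\pi$, $\tau_\pi$ and $h\cdot e$ are functions of $\pi$ and $T(x_\pi)$. It follows that the first two factors of (B.1) are functions of $(\mathcal R,\pi,T(x_\pi))$. Define their product for all values of these arguments by capping it at $C$, and by setting it to zero unless $\Psi(\cdot,\pi)$ has exactly one zero with $|b|<L$.

For the last factor we have $\partial_\pi b=-(\partial_b\Psi)^{-1}\partial_\pi\Psi$. Uniformly for $|\pi|<L$,

$$\sqrt N\,\big(\partial_{\pi_1},\partial_{\pi_2},\partial_{\pi_3}\big)x_\pi=\big(-Rx^\circ,\ Re,\ Rh/\sqrt N\big)+o_P(1).$$

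Since $\|R\|\le C$, the inner products of these vectors with $e$, $x^\circ$ and $h/\sqrt N$ are within $o_P(1)$ of their means. Together with the law of large numbers above, this shows that $\partial_\pi\Psi$ is uniformly within $o_P(1)$ of a bounded deterministic matrix. We may therefore replace the determinant in (B.1) by a deterministic number, at a cost $o(1)$ in (3.4). ∎

## Appendix C. Existence of the order parameters

We prove Proposition 4. Let $\kappa=2\eta/K^2$, so that $B\succeq\kappa I$.

Given $w\in\mathbb R$ and $v,\tau\ge0$, let $\theta$ be the root of $\mathbb EU=0$. It exists and is unique, because $U$ is strictly increasing in $\theta$, has the same limits as $\ell'$, and $\mathbb E\,\ell(s,\theta)$ is coercive. Put

$$\gamma=\mathbb E\,\partial_\theta U,\qquad r=(\mathbb EU^2)^{1/2},\qquad d=\gamma w-\mathbb E\,yU.$$

These are continuous functions of $(w,v,\tau)$ that do not depend on $N$. Define new values by

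$$w_+=d\,e\cdot Re,\qquad w_+^2+v_+^2=d^2|Re|^2+\frac{r^2}N\operatorname{tr}R^2,\qquad \tau_+=\frac1N\operatorname{tr}R,$$

with $v_+\ge0$. Fixed points of this map solve (2.2). Extend the map to $\mathbb R^3$ by using $|v|$ and $|\tau|$.

Replacing $\ell$ by $\alpha\ell$, with $0\le\alpha\le1$, deforms the map continuously to a constant one. At any fixed point, with $\xi=wy+vg+\theta-\tau U$, equations (2.2) and convexity give

$$\kappa(w^2+v^2)\le\mathbb E\,x^\circ\!\cdot Bx^\circ=dw+\tau r^2-\gamma(w^2+v^2)=-\mathbb E\,\xi U\le\mathbb E\,\ell(s,0).$$

Also $\tau\le\zeta/\kappa$. The fixed points are therefore bounded uniformly in $\alpha$ and $N$. Homotopy invariance of the Brouwer degree gives a fixed point at $\alpha=1$.

By compactness, $\theta,d,\gamma,r$ are bounded and $\gamma$ is bounded away from zero. So is $r$, since $r=0$ would force $v=0$ and $\ell'(s,wy+\theta)=0$ almost surely. Finally,

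$$\tau\ge\frac{\operatorname{tr}A}{N(2\eta\zeta+\gamma K)},\qquad v^2\ge\frac{r^2}N\operatorname{tr}R^2\ge\frac{r^2\tau^2}{\zeta},$$

so $\tau$ and $v$ are bounded away from zero as well. ∎
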